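\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Eapx}{E_{\mathrm{apx}}}
\newcommand{\Econ}{E_{\mathrm{con}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1. }\em}{}

\title{The Price of Restricted Sensitivity\\ for Vector Queries on Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blocki, Blum, Datta and Sheffet showed that a real-valued query which has low sensitivity within a hypothesis $\HH$ can be answered privately on all datasets, and as accurately on $\HH$ as if its sensitivity were low everywhere. We ask whether the same holds for a query with $m$ coordinates whose sensitivity is measured in the Euclidean norm, as in the Gaussian mechanism. It does not, and we determine the loss up to constant factors. For restricted sensitivity $1$, the optimal worst-case error under $(\eps,\delta)$-differential privacy is
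\[\Theta\Big(\min\Big\{\frac m\eps,\ \frac{\sqrt m\,\ln(1/\delta)}{\eps^{3/2}}\Big\}\Big)\]
when $\eps\le1$ and $\delta\ll\eps^2$. Under $\rho$-concentrated differential privacy it is $\Theta\big((m/\rho)^{2/3}\big)$ when $\rho\le1$ and $m\gg1/\rho$.

We then turn to social networks and to the hypothesis that all degrees are at most $k$. Under edge adjacency this hypothesis is known to cost only a constant factor. We prove that under vertex adjacency it is as hard as any hypothesis: for large $k$ it simulates every other one, in every norm, with constant loss. In particular, both of our lower bounds hold for bounded-degree networks.
\end{abstract}

\section{Introduction}

A study of a social network seldom ends with one number. The analyst may want the frequencies of thousands of local patterns, or the gradient of a model with millions of parameters. Such releases are feasible under differential privacy~\cite{DMNS} largely because of the Gaussian mechanism. If no individual can move a vector of $m$ statistics by more than $1$ in Euclidean norm, then noise of order $\sqrt{\ln(1/\delta)}/\eps$ per coordinate is enough, however large $m$ is.

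On networks, however, a sensitivity bound usually holds only for well-behaved inputs. A person with at most $k$ friends appears in few neighborhoods, while a person who befriends everyone appears in all of them. Blocki, Blum, Datta and Sheffet~\cite{BBDS} addressed this with \emph{restricted sensitivity}, which compares the answers only on datasets that satisfy a hypothesis $\HH$. They proved that any real-valued query can be redefined outside $\HH$ so that its global sensitivity equals its restricted sensitivity. Thus an analyst who needs accuracy only on $\HH$ pays nothing for keeping all other inputs private too.

Applying that theorem to each coordinate of a vector query can inflate the Euclidean sensitivity by a factor of $\sqrt m$, which is exactly the factor the Gaussian mechanism was meant to save. But a mechanism need not work coordinate by coordinate, and it need not add noise to an extension at all. Can restricted sensitivity take the place of global sensitivity in the guarantee of the Gaussian mechanism? If not, what is the right amount of noise?

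We show that in high dimension the right amount is $\ln(1/\delta)/\eps^{3/2}$ per coordinate. Under concentrated differential privacy there is no dimension-free answer, and the right amount is $m^{1/6}/\rho^{2/3}$. Table~\ref{table:rates} compares these rates with what was known. The upper bounds (Section~\ref{sec:upper}) come from extending the query to the datasets within distance $T$ of $\HH$ at a cost of only $O(\sqrt T)$ in sensitivity. The lower bounds (Section~\ref{sec:lower}) hold against all mechanisms, and use an error-correcting code as the hypothesis.

No analyst believes that her network is a codeword, so one would like to know what happens for the hypothesis used in practice: the class $\HH_k$ of networks with maximum degree at most $k$. Under edge adjacency, the smooth projection of~\cite{BBDS} recovers the Gaussian rate. Under vertex adjacency we prove in Section~\ref{sec:Hk} that $\HH_k$ is \emph{universal}: every query on every hypothesis reduces to a query on $\HH_k$. Table~\ref{table:Hk} shows the consequence. The reduction needs a very large $k$ and produces artificial queries. It rules out better guarantees that hold for all queries uniformly in $k$, and leaves room for better guarantees for particular queries.

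\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Sensitivity & $(\eps,\delta)$-privacy & $\rho$-zCDP\\ \hline
Global & $O\big(\min\{m/\eps,\ \sqrt{m\lambda}/\eps\}\big)$ & $O\big((m/\rho)^{1/2}\big)$\\ \hline
Restricted, via \cite{BBDS,DL,BCSZ} & $O\big(\min\{m/\eps,\ \sqrt m\,\lambda^{3/2}/\eps^2\}\big)$ & $O\big(m/\sqrt\rho\big)$\\ \hline
Restricted, Theorems \ref{thm:apx}, \ref{thm:con}, \ref{thm:lower} & $\Theta\big(\min\{m/\eps,\ \sqrt m\,\lambda/\eps^{3/2}\}\big)$ & $\Theta\big((m/\rho)^{2/3}\big)$\\ \hline
\end{tabular}
\caption{Worst-case Euclidean error for sensitivity $1$, in the parameter ranges of Section~\ref{sec:RS}. Here $\lambda=\ln(1/\delta)$.}\label{table:rates}
\end{table}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
Adjacency & Worst hypothesis & $\HH_k$ for large $k$\\ \hline
Edge & Restricted rate (Theorem \ref{thm:lower}) & Global rate \cite{BBDS}\\ \hline
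Vertex & Restricted rate (Theorem \ref{thm:lower}) & Restricted rate (Theorem \ref{thm:Hk})\\ \hline
\end{tabular}
\caption{Which rate applies to social networks: the first or the last row of Table~\ref{table:rates}.}\label{table:Hk}
\end{table}

\subsection{Related Work}

Lipschitz extensions entered the study of graph privacy through~\cite{BBDS} and the independent work of Kasiviswanathan et al.~\cite{KNRS}. It is classical that extensions into Euclidean space can require a larger Lipschitz constant~\cite{JL}. Raskhodnikova and Smith~\cite{RS} showed that extending a vector query from $\HH_k$ can cost a constant factor greater than $1$, and they gave a good extension of the degree list. Lower bounds on extensions do not by themselves constrain private mechanisms.

The closest general result is due to Borgs, Chayes, Smith and Zadik~\cite{BCSZ}. They extend any \emph{purely} private mechanism from $\HH$ to all datasets while doubling $\eps$. With the noise of Hardt and Talwar~\cite{HT} this gives error $O(m/\eps)$, and we use their construction as a component. Another route is propose-test-release~\cite{DL}: test that the input is within distance $O(\lambda/\eps)$ of $\HH$ and answer on a nearest point of $\HH$. This multiplies the Gaussian noise by $\lambda/\eps$. The smooth distance estimators of~\cite{BBDS} and the projections of Jain, Smith and Wagaman~\cite{JSW} lose a similar factor. Afzali, Ashtiani and Smith~\cite{AAS} study the related task of privately evaluating high-dimensional functions given by an oracle.

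Aden-Ali et al.~\cite{ASSSU} recently avoided this loss for bounded-degree graphs, using a randomized projection that fixes $\HH_k$ and maps into $\HH_{\hat k}$ for a somewhat larger $\hat k$. Their projection applies when the query has low sensitivity over $\HH_{\hat k}$. They also give a constant-factor Euclidean extension for sums of edge attributes. By Theorem~\ref{thm:Hk}, no method can match these guarantees for all queries from a sensitivity bound over $\HH_k$ alone.

Several of our tools are borrowed. The one-point step in our extension is the argument of Kirszbraun~\cite{Kir} and Minty~\cite{Minty}. Our lower bound correlates the error with individual records, as tracing attacks do~\cite{DSSUV}; the optimal dependence on $\delta$ for marginals was found by Steinke and Ullman~\cite{SU}. Our reduction represents a point of a graph by the edge parities of a walk leading to it, as in the $\mathbb Z_2$-homology covers of~\cite{AGS}. It decodes by a distance-weighted average, in the spirit of the partitions of unity of Lee and Naor~\cite{LN}, and it averages over a degree cutoff, an idea from~\cite{KNRS}.

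\section{Preliminaries}

\subsection{Differential Privacy}

A \emph{dataset space} is a finite set $\DD$ with a symmetric neighbor relation $\sim$ that makes it a connected graph. We write $d$ for its path distance. Mechanisms output a vector or the failure symbol $\bot$. The norm $\norm\cdot$ is Euclidean unless stated otherwise.

\begin{definition}
A mechanism $A$ is \emph{$(\eps,\delta)$-private} if $\Pr[A(D)\in S]\le e^\eps\Pr[A(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$.
\end{definition}

For distributions with densities $P,Q$ and for $\alpha>1$, let $\Psi_\alpha(P,Q)=\int P^\alpha Q^{1-\alpha}$. This quantity is jointly convex in $(P,Q)$. The R\'enyi divergence $\frac1{\alpha-1}\ln\Psi_\alpha(P,Q)$ is nondecreasing in $\alpha$.

\begin{definition}[\cite{BS}]
A mechanism $A$ satisfies $\rho$-zero-concentrated differential privacy (\emph{$\rho$-zCDP}) if $\Psi_\alpha(A(D),A(D'))\le e^{\rho\alpha(\alpha-1)}$ for all $D\sim D'$ and all $\alpha>1$.
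\end{definition}

We use the following standard facts~\cite{DR,BS}. Both notions survive post-processing, and their parameters add under composition. For datasets at distance $j$, the parameters $(\eps,\delta)$ become $(j\eps,\,je^{(j-1)\eps}\delta)$, and $\rho$ becomes $j^2\rho$. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$. Finally, suppose that two answers are at distance at most $\Delta$ and that we add $N(0,\sigma^2I)$ to them. The resulting pair satisfies the zCDP inequality with $\rho=\Delta^2/2\sigma^2$. It satisfies the $(\eps,\delta)$ inequality if $\eps<1$ and $\sigma\ge2\Delta\sqrt{\ln(2/\delta)}/\eps$.

\subsection{Graphs and Social Networks}

A social network is a graph on a fixed set of $n$ vertices, with vertex labels from a finite set. Two networks are \emph{edge-adjacent} if they differ in one edge or in one label. They are \emph{vertex-adjacent} if they differ only in the label of one vertex and in edges at that vertex. The networks of maximum degree at most $k$ form the class $\HH_k$. Our lower bounds make no use of labels.

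\section{Restricted Sensitivity of Vector Queries}\label{sec:RS}

A hypothesis is a nonempty set $\HH\subseteq\DD$. We write $h(D)=d(D,\HH)$, and we fix for each $D$ a nearest dataset $D^*\in\HH$. The definition from~\cite{BBDS} applies to vectors without change.

\begin{definition}
The \emph{restricted sensitivity} $RS_f(\HH)$ of a query $f$ is the least $c\ge0$ such that $\norm{f(D)-f(D')}\le c\cdot d(D,D')$ for all $D,D'\in\HH$. A mechanism $A$ has \emph{error at most $r$} for $(f,\HH)$ if $\Pr[\norm{A(D)-f(D)}\le r]\ge2/3$ for every $D\in\HH$.
\end{definition}

Distances are measured in $\DD$, and privacy is always required on all of $\DD$. The values of $f$ outside $\HH$ play no role. Since the error scales linearly with $f$, we normalize to $RS_f(\HH)\le1$.

Throughout, $c_0>0$ is a sufficiently small absolute constant, $C_0$ is a sufficiently large one, and $\lambda=\ln(1/\delta)$. Our two rates, and the ranges in which all theorems about them are stated, are
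\begin{align*}
\Eapx&=\min\big\{m/\eps,\ \sqrt m\,\lambda/\eps^{3/2}\big\} &&\text{for } m\ge1,\ \ 0<\eps\le1,\ \ 0<\delta\le c_0\eps^2,\\
\Econ&=(m/\rho)^{2/3} &&\text{for } 0<\rho\le1,\ \ m\ge C_0/\rho .
\end{align*}

\section{Using Restricted Sensitivity to Answer Vector Queries}\label{sec:upper}

In this section $\DD$ and $\HH$ are arbitrary, and $f:\HH\to\RR^m$ has $RS_f(\HH)\le1$. Like the general construction of~\cite{BBDS}, our constructions are not computationally efficient.

\subsection{A Local Extension}

Let $\HH^T=\{D:h(D)\le T\}$. The obvious extension $D\mapsto f(D^*)$ can jump by $2T+1$ between neighbors in $\HH^T$. We reduce this to $10\sqrt T$. As in~\cite{BBDS}, we add one dataset at a time. We maintain a bound on \emph{squared} distances at short range, and this bound turns out to imply itself at twice the range.

\begin{lemma}\label{lem:extension}
For every integer $T\ge1$ there is $F:\HH^T\to\RR^m$ that agrees with $f$ on $\HH$ and satisfies
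\begin{equation}\label{eq:holder}
\norm{F(D)-F(D')}^2\le100\,T\cdot d(D,D')
\end{equation}
whenever $d(D,D')\le16T$.
\end{lemma}

\begin{proof}
The condition holds on $\HH$. Suppose that it holds on a set $\mathcal T$ with $\HH\subseteq\mathcal T\subsetneq\HH^T$.

We first show that \eqref{eq:holder} holds on $\mathcal T$ up to distance $32T$. Let $d(D,D')=xT$ with $16\le x\le32$. We have $\norm{F(D)-f(D^*)}\le10T$, the same bound for $D'$, and $d(D^*,D'^*)\le(x+2)T$. Hence $\norm{F(D)-F(D')}\le(x+22)T$. This suffices because $(x+22)^2\le100x$ on $[16,32]$.

Now take $D\in\HH^T\setminus\mathcal T$. Let $D_1,D_2,\dots$ be the members of $\mathcal T$ within distance $16T$ of $D$; they include $D^*$. Put $y_i=F(D_i)$ and $a_i=100T\,d(D,D_i)$. By the previous paragraph and the triangle inequality, $\norm{y_i-y_j}^2\le a_i+a_j$. Let $y$ minimize $\Phi(y)=\max_i\big(\norm{y-y_i}^2-a_i\big)$. Then $y$ is a convex combination $\sum_i\pi_iy_i$ of points that attain the maximum, since otherwise a small step toward their convex hull would decrease $\Phi$. Therefore
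\[\Phi(y)=\sum_i\pi_i\big(\norm{y-y_i}^2-a_i\big)=\frac12\sum_{i,j}\pi_i\pi_j\big(\norm{y_i-y_j}^2-a_i-a_j\big)\le0 .\]
Setting $F(D)=y$ preserves the condition.
\end{proof}

\subsection{Approximate Privacy}

We first recall the construction of~\cite{BCSZ} in the form we need.

\begin{lemma}[\cite{BCSZ}]\label{lem:pure}
Let $\nu$ be a positive density on $\RR^m$ whose logarithm is $a$-Lipschitz. There is a $(2a,0)$-private mechanism with densities $q_D$ such that $q_D(y)=\nu(y-f(D))$ for all $D\in\HH$.
\end{lemma}

\begin{proof}
Let $q_D(y)$ be proportional to $\min_{D'\in\HH}e^{a\,d(D,D')}\nu(y-f(D'))$. For $D\in\HH$ the minimum is attained at $D'=D$. Between neighbors, this expression and its integral each change by a factor of at most $e^a$.
\end{proof}

Let $K_a$ be the distribution with density proportional to $e^{-a\norm y}$~\cite{HT}. Its expected norm is $m/a$.

\begin{theorem}[Approximate privacy]\label{thm:apx}
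There is an $(\eps,\delta)$-private mechanism with error $O(\Eapx)$ for $(f,\HH)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:pure} with $\nu=K_{\eps/2}$ gives error $O(m/\eps)$. For the other bound we use propose-test-release~\cite{DL}. Let $T=\lceil4\lambda/\eps\rceil$, take $F$ from Lemma~\ref{lem:extension}, and set $F=0$ outside $\HH^T$. If $h(D)+Lap(2/\eps)>T/2$, output $\bot$. Otherwise output $F(D)+N(0,\sigma^2I)$, where
\[\sigma=40\sqrt{T\ln(2/\delta)}/\eps=O(\lambda/\eps^{3/2}).\]

Let $D\sim D'$. If both lie in $\HH^T$, then $\norm{F(D)-F(D')}\le10\sqrt T$, so we are composing an $(\eps/2,0)$-private test with an $(\eps/2,\delta)$-private release. Otherwise $h(D),h(D')\ge T$, and each of the two outputs is $\bot$ with probability at least $1-\delta/2$. The privacy inequality holds in both cases. For $D\in\HH$ the test fails with probability at most $\delta/2$, and the noise exceeds $2\sigma\sqrt m$ in norm with probability at most $1/4$.
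\end{proof}

\subsection{Concentrated Privacy}

The mechanism above is not enough for zCDP, which does not allow us to ignore the rare event that the test passes at the boundary of $\HH^T$. We hide this event behind a purely private mechanism that is run with a tiny probability. Because it is run so rarely, that mechanism can afford a large privacy parameter.

\begin{theorem}[Concentrated privacy]\label{thm:con}
There is a $\rho$-zCDP mechanism with error $O(\Econ)$ for $(f,\HH)$.
\end{theorem}

The proof appears in the appendix. To see where the exponent comes from, consider an event of probability $e^{-\rho T^2}$, on which zCDP tolerates a privacy loss of about $\rho T$. Pure privacy at this level costs error $m/(\rho T)$. Gaussian noise for the extension to $\HH^T$ costs $\sqrt{mT/\rho}$. The two balance at $T=(m/\rho)^{1/3}$.

\section{Matching Lower Bounds}\label{sec:lower}

Our hard instances live in the cube $\{0,1\}^N$ with the Hamming distance. In either adjacency model, this cube is isometric to the set of subgraphs of a fixed matching with $N$ edges, so the bounds apply to social networks.

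The query is a scaled sum of nearly orthogonal unit vectors, one for each bit. Changing $T$ bits moves such a sum by only about $\sqrt T$. If the members of $\HH$ are $T$ apart, we can therefore scale the sum by $\sqrt T$ and keep the restricted sensitivity bounded. Yet privacy forces a mechanism that is accurate on $\HH$ to be accurate, with a small probability, at all datasets near $\HH$. We show that even this small probability forces large noise.

The vectors come from a standard estimate of restricted-isometry type (compare~\cite{BDDW}), which we prove in the appendix.

\begin{claim}\label{clm:frame}
For all $m,N\ge1$ there are unit vectors $u_1,\dots,u_N\in\RR^m$ such that, for every set $I$ of $j\ge1$ indices and every choice of signs,
\begin{equation}\label{eq:frame}
\Big\|\sum_{i\in I}\pm u_i\Big\|^2\le13j+\frac{8j^2}m\ln\frac{4eN}j .
\end{equation}
\end{claim}

\begin{lemma}\label{lem:core}
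Let $m,T$ be positive integers and let $1\le s\le m/1024$. Put
\[\eta=\frac{e^{-2s}}{21T},\qquad L=\max\Big\{1,\ \frac18\sqrt{\min\{T,\ m/\ln(1/\eta)\}}\Big\}.\]
There are $N\le2m/\eta^3$, a hypothesis $\HH\subseteq\{0,1\}^N$ and a query $f:\HH\to\RR^m$ with $RS_f(\HH)\le1$ for which every $(s/T,\eta)$-private mechanism has error at least $\frac1{16}LT\sqrt{m/s}$.
\end{lemma}

\begin{proof}
Note that $1/\eta>155$. Let $K=\lceil\eta^{-3}\rceil$ and $N=Km$. Take the vectors of Claim~\ref{clm:frame} and write $Ux=\sum_ix_iu_i$. Let $\HH$ be a maximal subset of the cube with pairwise distances at least $T$, so that every point is within distance $T$ of $\HH$. Let $f(x)=L\cdot Ux$.

\emph{Sensitivity.} We have $\ln(4eN/j)\le\ln(4K)+m/j\le4\ln(1/\eta)+m/j$. For $x,x'$ at distance $j\ge T$, inequality \eqref{eq:frame} thus gives
\[\norm{Ux-Ux'}^2\le j^2\Big(\frac{21}T+\frac{32\ln(1/\eta)}m\Big).\]
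Also $\norm{Ux-Ux'}\le j$. Together these show that $RS_f(\HH)\le1$.

\emph{Accuracy outside $\HH$.} Let $A$ be $(s/T,\eta)$-private with error at most $r_0$. Put $r=r_0/L+T$, and define the residual $z=A(x)/L-Ux$. Events about $z$ are false when the output is $\bot$. Comparing $x$ with $x^*$ by group privacy, we get for every $x$
\[\Pr[\norm z\le r]\ge\beta:=\tfrac23e^{-s}-T\eta .\]
From now on $x$ is uniform in the cube. For $t=0,\dots,T$ define
\[B_{i,t}=\big\{\norm z\le r+t\ \text{ and }\ \langle u_i,z\rangle\ge t\big\},\qquad b_t=\frac1N\sum_i\Pr[B_{i,t}].\]
We may assume $b_0\ge\beta/2$. If not, we continue with the mechanism $x\mapsto LU\mathbf 1-A(\mathbf 1-x)$, which is equally private and whose residual is distributed as $-z$.

\emph{The events are nearly independent of the bits.} The set $\{i:B_{i,t}\text{ holds}\}$ is cut out of $\{u_1,\dots,u_N\}$ by a halfspace, or is empty. Halfspaces have VC dimension $m+1$, so by Sauer's lemma there are at most $M=(eK)^{2m}$ such sets $I$. By Massart's finite-class lemma (see~\cite{SSBD} for both lemmas),
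\[\mathbb E\max_I\frac1N\Big|\sum_{i\in I}(2x_i-1)\Big|\le\sqrt{\frac{2\ln(2M)}N}\le\sqrt{\frac{6\ln(eK)}K}\le\eta .\]
Consequently, for every $t$ and each $\xi\in\{0,1\}$,
\begin{equation}\label{eq:balance}
\Big|\frac1N\sum_i\Pr[B_{i,t},\,x_i=\xi]-\frac{b_t}2\Big|\le\frac\eta2 .
\end{equation}

\emph{Privacy forces a heavy tail.} Fix the output and change $x_i$ from $1$ to $0$. This adds $u_i$ to the residual, so an output that satisfied $B_{i,t}$ now satisfies $B_{i,t+1}$. Applying privacy to each such pair of datasets gives
\[\Pr[B_{i,t},\,x_i=1]\le e^{s/T}\Pr[B_{i,t+1},\,x_i=0]+\eta/2 .\]
With \eqref{eq:balance} this yields $b_t\le e^{s/T}(b_{t+1}+3\eta)$. After $T$ steps,
\[b_T\ge e^{-s}b_0-3T\eta\ge\tfrac13e^{-2s}-\tfrac72T\eta=\tfrac16e^{-2s}.\]

\emph{A short vector has no such tail.} It follows that some vector $z$ with $\norm z\le r+T$ has $\langle u_i,z\rangle\ge T$ for $j\ge Ne^{-2s}/6\ge m$ indices. Summing over these indices and using Cauchy--Schwarz and \eqref{eq:frame},
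\[\frac{T^2}{(r+T)^2}\le\frac{13}j+\frac8m\ln\big(24e^{1+2s}\big)\le\frac{64s}m .\]
Hence $r_0/L+2T\ge\frac18T\sqrt{m/s}$. Since $\sqrt{m/s}\ge32$, the lemma follows.
\end{proof}

Choosing $s$ and $T$ gives the next theorem; the calculation is in the appendix. We allow slightly weaker privacy than is needed to match Section~\ref{sec:upper}, because Section~\ref{sec:Hk} uses the extra room.

\begin{theorem}[Lower bounds]\label{thm:lower}
For each of the following guarantees there are $N$, a hypothesis $\HH\subseteq\{0,1\}^N$ and a query $f:\HH\to\RR^m$ with $RS_f(\HH)\le1$ for which the stated bound holds.
\begin{enumerate}
\item Every $(4\eps,81\delta)$-private mechanism has error $\Omega(\Eapx)$. Here $N=O(m/\delta^3)$.
\item Every $16\rho$-zCDP mechanism has error $\Omega(\Econ)$.
\end{enumerate}
\end{theorem}

\section{Vector Queries and $\HH_k$}\label{sec:Hk}

Under edge adjacency, \cite{BBDS} construct a projection $\mu$ onto $\HH_k$ that maps neighbors to networks at distance at most $3$. Then $f\circ\mu$ has global sensitivity at most $3RS_f(\HH_k)$ in any norm, and the Gaussian mechanism applies. One might expect $\HH_k$ to be easy under vertex adjacency as well. It is closed under deleting edges, so it looks nothing like the scattered code of the previous section. The next theorem shows that it is nevertheless as hard as any hypothesis.

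\begin{theorem}[Universality of $\HH_k$]\label{thm:universal}
Let $X$ be a dataset space with maximum degree $\Delta\ge1$ and diameter $R$. Let $f$ map $\HH\subseteq X$ into any normed space, with $RS_f(\HH)\le1$. There is $k_0=|X|^{O(\Delta R)}$ such that, for all $k\ge k_0$ and $n\ge3k^2$, there are a query $f'$ on $n$-vertex networks and random networks $(G_x)_{x\in X}$ with the following properties under vertex adjacency.
\begin{enumerate}
\item $RS_{f'}(\HH_k)\le34$.
\item If $x\sim x'$, then $G_x$ and $G_{x'}$ can be coupled so that always $d(G_x,G_{x'})\le4$.
\item If $x\in\HH$, then always $G_x\in\HH_k$ and $f'(G_x)=f(x)$.
\end{enumerate}
\end{theorem}

We first replace $\HH$ by a family of sets that is closed under deletions. We then enforce membership in this family with degree constraints.

\subsection{A Hypothesis Closed under Deletions}

Fix $o\in\HH$ and translate $f$ so that $f(o)=0$. Let $g(p)=f(p^*)$ for $p\in X$. Then
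\begin{equation}\label{eq:g}
\norm{g(p)}\le R,\qquad\norm{g(p)-g(q)}\le h(p)+d(p,q)+h(q).
\end{equation}
Let $E$ be the edge set of $X$. A \emph{route to $p$} is a vector $c\in\mathbb F_2^E$ whose support has odd degree exactly at the points of $\{o\}\triangle\{p\}$. A path from $o$ to $p$ is an example.

We use two kinds of \emph{tokens}. Each $e\in E$ has two \emph{edge tokens}, $(e,0)$ and $(e,1)$. Each $p\in X$ has $h(p)+1$ \emph{flags}, $(p,0),\dots,(p,h(p))$. For a route $c$ let $[c]=\{(e,c_e):e\in E\}$.

\begin{definition}
A set $S$ of tokens is \emph{valid at $x$} if it contains no flag of $x$ and all its edge tokens lie in $[c]$ for some route $c$ to $x$. It is \emph{valid} if it is valid at some point. An edge is \emph{blank} if $S$ contains neither of its tokens.
\end{definition}

Subsets of valid sets are valid. Thus a set may be valid at many distant points, and we must still assign it one answer. We do so by averaging $g$ over the places where tokens are missing.

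Assign each edge of $X$ to one of its endpoints. For a set $S$ and points $p,q$ define
\begin{align*}
v_p&=\#\{\text{flags of $p$ missing from $S$}\}+\#\{\text{blank edges assigned to $p$}\},\\
\chi_q&=\min_{c\text{ a route to }q}\#\{\text{edge tokens of $S$ outside }[c]\},\\
r_p&=1+h(p)+\max_q\big(d(p,q)-2\chi_q\big).
\end{align*}
Adding or removing one token changes the vector $(v_p)$ by at most $1$ in $\ell_1$ norm, and changes each $r_p$ by at most $2$. If $S$ is valid at $x$, then $\chi_x=0$ and so $r_p\ge1+h(p)+d(p,x)$. By \eqref{eq:g}, every valid set therefore satisfies
\begin{equation}\label{eq:r}
r_p\ge1,\qquad\norm{g(p)-g(q)}\le r_p+r_q\qquad\text{for all }p,q.
\end{equation}

\begin{claim}\label{clm:mass}
Every valid set satisfies $\sum_pv_p/r_p\ge1/6$.
\end{claim}

The idea is that blurring the position by $\ell$ takes about $\ell$ blank edges nearby. By the claim and continuity, we can choose for each valid $S$ a number $\tau\ge1$ with $\sum_pv_p/\max\{\tau,r_p\}=1/6$. We decode $S$ as the convex combination
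\[\phi(S)=6\sum_p\frac{v_p}{\max\{\tau,r_p\}}\,g(p).\]

\begin{claim}\label{clm:lip}
If two valid sets $S,S'$ differ in one token, then $\norm{\phi(S)-\phi(S')}\le32$.
\end{claim}

To limit the size of $k$, we enforce validity only on small subsets. Let $w=3\Delta R$. An \emph{obstacle} is an invalid set of at most $w$ tokens. A set is \emph{admissible} if it contains no obstacle.

\begin{claim}\label{clm:local}
An admissible set with fewer than $R$ blank edges is valid.
\end{claim}

The three claims are proved in the appendix. For an admissible set $S$ with $b$ blank edges, let $\psi(S)=(1-b/R)\,\phi(S)$ if $b<R$, and let $\psi(S)=0$ otherwise. Since $\norm\phi\le R$, one token changes $\psi$ by at most $33$. Any two admissible sets are joined through their intersection by a shortest path of admissible sets. Hence, for all admissible $S$ and $S'$,
\begin{equation}\label{eq:psi}
\norm{\psi(S)}\le R,\qquad\norm{\psi(S)-\psi(S')}\le33\,|S\triangle S'|.
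\end{equation}

\subsection{Enforcing the Hypothesis with Degrees}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $u\le2|X|^2$ be the number of tokens. Put $K=u^2+R$ and $k_0=Ku^w$. We build a \emph{template} graph with one vertex for each token. For each obstacle $Y$ we add $K$ \emph{guards}. Each of these is joined to the tokens of $Y$ and to $k+1-|Y|$ leaves of its own. There are at most $k_0$ guards, so there are at most $3k^2$ vertices in all, and we pad with isolated vertices.

Every token has degree at most $k$. It also has degree at least $K$, because together with any pair $(e,0),(e,1)$ it forms an obstacle. Let $G(S)$ be the template with the tokens outside $S$ made isolated. A guard of $Y$ has degree $k+1$ in $G(S)$ exactly when $Y\subseteq S$. So $G(S)\in\HH_k$ whenever $S$ is admissible.

\emph{The query.} Let $G$ be any network on these vertices. For $\theta\in\{1,\dots,u\}$, let $S_\theta(G)$ be the set of tokens that lack fewer than $\theta$ of their template edges in $G$. Let $\beta(G)$ be the number of guards that lack an edge to one of their leaves. We claim that for all $G,G'$,
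\begin{equation}\label{eq:decode}
\frac1u\sum_\theta|S_\theta(G)\triangle S_\theta(G')|\le d(G,G'),\qquad|\beta(G)-\beta(G')|\le d(G,G').
\end{equation}
It is enough to check neighbors. Rewiring a token affects the membership of that token alone, since the template has no edges between tokens. Rewiring any other vertex changes each token's count by at most $1$, so it affects each of the $u$ tokens for at most one value of $\theta$. The second bound holds because the stars formed by the guards and their leaves are vertex-disjoint.

Suppose that $G\in\HH_k$ and $\beta(G)<R$. Then every $S_\theta(G)$ is admissible. Indeed, if it contained an obstacle $Y$, then fewer than $u^2$ guards of $Y$ would lack an edge to $Y$, and fewer than $R$ would lack a leaf. Some guard would keep all its $k+1$ edges. For such $G$ we may therefore define
\[f'(G)=\Big(1-\frac{\beta(G)}R\Big)\cdot\frac1u\sum_\theta\psi(S_\theta(G)),\]
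and we let $f'=0$ on all other networks.

Let $G,G'\in\HH_k$. If $\beta(G),\beta(G')<R$, then \eqref{eq:psi} and \eqref{eq:decode} give $\norm{f'(G)-f'(G')}\le34\,d(G,G')$. If $\beta(G)<R\le\beta(G')$, then the difference has norm at most $R-\beta(G)\le d(G,G')$. If both values are at least $R$, the difference is zero. This proves property 1.

\emph{The encoding.} Given $x$, draw a uniformly random route $c$ to $x$. Let $S$ consist of $[c]$ and all flags except $(x,0)$, and let $G_x=G(S)$. If $e=\{x,x'\}\in E$, then flipping $c_e$ gives a uniformly random route to $x'$. The two token sets differ in four tokens, which proves property 2.

If $x\in\HH$, then $(x,0)$ is the only flag of $x$. So $S$ is valid and $G_x\in\HH_k$. There are no blank edges, and $v_p=0$ for $p\ne x$, whence $\psi(S)=g(x)=f(x)$. Finally, $\beta(G_x)=0$, and $S_\theta(G_x)=S$ for all $\theta$ because an isolated token lacks at least $K\ge u$ edges. This proves property 3.
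\end{proof}

Combining the reduction with Theorem~\ref{thm:lower} shows that the mechanisms of Section~\ref{sec:upper} are optimal for bounded-degree networks.

\begin{theorem}[Vertex adjacency]\label{thm:Hk}
Given $m,\eps,\delta$, for all sufficiently large $k$ and all $n\ge3k^2$ there is a query with values in $\RR^m$ and restricted sensitivity at most $1$ over $\HH_k$ for which every $(\eps,\delta)$-private mechanism has error $\Omega(\Eapx)$. It suffices that $k\ge2^{\mathrm{poly}(m/\delta)}$. Given $m,\rho$, the analogous statement holds for $\rho$-zCDP with error $\Omega(\Econ)$, again for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:universal} to the instances of Theorem~\ref{thm:lower}. For the cube, $k_0=2^{O(N^3)}$. Let $A$ be an $(\eps,\delta)$-private (respectively, $\rho$-zCDP) mechanism on networks. By group privacy and averaging over the coupling of property 2, the mechanism $x\mapsto A(G_x)$ is $(4\eps,81\delta)$-private (respectively, $16\rho$-zCDP). By property 3, its error for $(f,\HH)$ is at most the error of $A$ for $(f',\HH_k)$. The query $f'/34$ is as required.
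\end{proof}

\section{Future Questions/Directions}

{\bf Moderate Degrees:} Theorem~\ref{thm:Hk} needs $k$ to be at least exponential in the other parameters. How does the optimal error grow with $k$ before that point? {\bf Efficiency:} Lemma~\ref{lem:extension} visits every dataset near $\HH$. For which natural hypotheses and queries can such an extension be evaluated in polynomial time? {\bf Other Norms:} Theorem~\ref{thm:universal} shows that bounded degree is a worst case in every norm, but we have determined the rate only in the Euclidean one. What replaces the exponents $3/2$ and $2/3$ when sensitivity is measured in $\ell_p$?

\appendix
\section{Missing Proofs}

\begin{reminder}{Theorem~\ref{thm:con}}
If $RS_f(\HH)\le1$, there is a $\rho$-zCDP mechanism with error $O(\Econ)$ for $(f,\HH)$.
\end{reminder}

\begin{proof}
Assuming only $1/m\le\rho\le1$, we give a $300\rho$-zCDP mechanism with error $O((m/\rho)^{2/3})$. Running it with $\rho/300$ proves the theorem. Set
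\[T=\lceil(m/\rho)^{1/3}\rceil,\qquad a=\rho T,\qquad\Lambda=\rho T^2,\qquad\kappa=e^{-3\Lambda}.\]
Since $T^3\ge\rho^{-2}$, we have $\Lambda\ge\sqrt T\ge1$ and $1/\rho\le T^{3/2}\le\Lambda^3\le e^{2\Lambda}$. Thus $e^{-2\Lambda}\le\rho$.

Let $\nu$ be the density of the sum of independent samples from $K_a$ and $N(0,(50T/\rho)I)$. It is an average of translates of the density of $K_a$, so $\ln\nu$ is $a$-Lipschitz. Its expected norm is at most $m/a+\sqrt{50Tm/\rho}\le9T^2$.

Take $q_D$ from Lemma~\ref{lem:pure} and $F$ from Lemma~\ref{lem:extension}. Let $p_D(y)=\nu(y-F(D))$ for $D\in\HH^T$, and let $p_D=q_D$ otherwise. For $D\in\HH^T$ we have $\norm{F(D)-f(D^*)}\le10T$, so $p_D\le e^{10aT}q_{D^*}\le e^{12aT}q_D$. Hence
\begin{equation}\label{eq:dominate}
p_D\le e^{12\Lambda}q_D\qquad\text{for every }D\in\DD .
\end{equation}

\emph{The mechanism.} With probability $\kappa$, output a sample from $q_D$. Otherwise test whether $h(D)+N(0,1/(144\rho))\le T/2$. If so, output a sample from $p_D$, and if not, output $\bot$.

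The noise in the test exceeds $T/2$ in a given direction with probability at most $e^{-18\Lambda}$. So for $D\in\HH$ the output is $f(D)$ plus a sample from $\nu$, except with probability at most $e^{-18}$. By Markov's inequality the error is at most $36T^2$.

\emph{Privacy.} Fix $D\sim D'$ and $\alpha\ge2$. We show that the two output distributions satisfy $\Psi_\alpha\le e^{74\rho\alpha^2}$.

Suppose first that $D,D'\in\HH^T$. In the second branch of the mechanism, the test has zCDP parameter $72\rho$. The sample from $p_D$ has parameter $\rho$, by the Gaussian part of $\nu$ and the bound $\norm{F(D)-F(D')}^2\le100T$. The first branch is $(2a,0)$-private. Joint convexity and the inequality $2a\alpha\le\Lambda+\rho\alpha^2$ give
\[\Psi_\alpha\le\kappa e^{2a\alpha}+e^{73\rho\alpha^2}\le\rho e^{\rho\alpha^2}+e^{73\rho\alpha^2}\le e^{74\rho\alpha^2}.\]

Otherwise $h(D),h(D')\ge T$, and on either input the test passes with probability at most $e^{-18\Lambda}$. By \eqref{eq:dominate} and $e^{-6\Lambda}\le\rho\kappa$, the output density on $\RR^m$ lies between $\kappa q_D$ and $(1+\rho)\kappa q_D$, and likewise for $D'$. So $\RR^m$ has mass at most $2\kappa$, and the likelihood ratio on it is at most $(1+\rho)e^{2a}\le e^{3a}$. The likelihood ratio of $\bot$ is at most $1/(1-e^{-18\Lambda})\le e^{2\rho}$. Using $3a\alpha\le\Lambda+3\rho\alpha^2$, we get
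\[\Psi_\alpha\le2\kappa e^{3a\alpha}+e^{2\rho\alpha}\le(1+2\rho)e^{3\rho\alpha^2}\le e^{74\rho\alpha^2}.\]

The R\'enyi divergence of order $\alpha\ge2$ is therefore at most $148\rho\alpha$. By monotonicity it is at most $296\rho$ for $1<\alpha<2$. Hence the mechanism is $300\rho$-zCDP.
\end{proof}

\begin{reminder}{Claim~\ref{clm:frame}}
There are $N$ unit vectors in $\RR^m$ all of whose signed sums satisfy \eqref{eq:frame}.
\end{reminder}

\begin{proof}
Draw the $u_i$ independently and uniformly from $\{\pm1/\sqrt m\}^m$. Fix a $1/2$-net of the unit sphere with at most $5^m$ points. The norm of any vector is at most twice its largest inner product with a net point. By Hoeffding's inequality, the inner product of a fixed signed sum of $j$ of the vectors with a fixed net point exceeds $t_j$ with probability at most $\exp(-mt_j^2/2j)$. There are at most $(2eN/j)^j$ such sums. Choose $t_j$ so that
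\[mt_j^2/2j=m\ln5+j\ln(4eN/j).\]
The total failure probability is at most $\sum_{j=1}^N2^{-j}<1$, and $4t_j^2$ is at most the right side of \eqref{eq:frame}.
\end{proof}

\begin{reminder}{Theorem~\ref{thm:lower}}
There are instances on the cube with restricted sensitivity at most $1$ that force error $\Omega(\Eapx)$ under $(4\eps,81\delta)$-privacy, with $N=O(m/\delta^3)$, and error $\Omega(\Econ)$ under $16\rho$-zCDP.
\end{reminder}

\begin{proof}
(Approximate privacy) Suppose first that $m\ge4096$. Let $s=\min\{\lambda/10,\ m/1024\}$, which is at least $4$ because $c_0$ is small. Let $T=\lfloor s/(4\eps)\rfloor$, so that $T\ge s/(8\eps)$ and $4\eps\le s/T$. Since $\eps\ge\sqrt\delta$ and $c_0$ is small,
\[\eta\ge\frac{4\eps e^{-2s}}{21s}\ge\frac4{21}\eps e^{-3s}\ge\frac4{21}\delta^{4/5}\ge81\delta .\]
So Lemma~\ref{lem:core} applies, with $\ln(1/\eta)\le\lambda$ and $N\le2m/\delta^3$. If $s=m/1024$, then $L\ge1$ gives error $\Omega(T)=\Omega(m/\eps)$. If $s=\lambda/10$, the error is
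\[\Omega\Big(\min\Big\{\sqrt{\frac\lambda\eps},\sqrt{\frac m\lambda}\Big\}\cdot\frac\lambda\eps\cdot\sqrt{\frac m\lambda}\Big)=\Omega(\Eapx).\]

For $m<4096$ we need only the usual packing bound $\Omega(1/\eps)$ in one coordinate. Take $J=\lceil3e^8\rceil$ blocks of $T=\lceil1/\eps\rceil$ bits, and let $\HH$ be the whole cube. Let $f$ sum the bits, with weight $j/J$ in block $j$. The indicator of block $j$ has answer $jT/J$ and is at distance $T$ from $\mathbf 0$. Error below $T/(2J)$ would give $J$ disjoint events, each of probability at least $\frac23e^{-8}-81T\delta>1/J$ on input $\mathbf 0$. This is impossible.

(Concentrated privacy) Let $T=\lceil(m/\rho)^{1/3}\rceil$ and $s=400\rho T^2$. As before $\rho T^2\ge\sqrt T$, so $s\ge1$ and $\ln(1/\eta)=2s+\ln(21T)\le3s$. Also $s\le1600m^{2/3}\le m/1024$, because $m\ge C_0$. A $16\rho$-zCDP mechanism is $(\eps',\eta)$-private with
\[\eps'\le16\rho+2\sqrt{48\rho s}\le294\rho T\le s/T .\]
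So Lemma~\ref{lem:core} applies. Since $m/s\ge T/3200$, both $L$ and $\sqrt{m/s}$ are $\Omega(\sqrt T)$. The error is $\Omega(T^2)=\Omega(\Econ)$.
\end{proof}

\begin{reminder}{Claim~\ref{clm:mass}}
Every valid set satisfies $\sum_pv_p/r_p\ge1/6$.
\end{reminder}

\begin{proof}
Let $S$ be valid at $x$, with route $c$. Let $q$ attain the maximum in the definition of $r_x$, and put $\ell=d(x,q)$. The maximum is nonnegative because $\chi_x=0$, so $\chi_q\le\ell/2$. Also $r_x\le1+h(x)+\ell$ and $r_p\le r_x+2d(p,x)$. Hence every $p$ within distance $\ell$ of $x$ has $r_p\le1+h(x)+3\ell$.

Let $c'$ be a route to $q$ that attains $\chi_q$. The support of $c+c'$ has odd degree exactly on $\{x\}\triangle\{q\}$, so it contains a simple path from $x$ to $q$. This path has length at least $\ell$. Each of its non-blank edges carries a token of $S$ outside $[c']$, so it has at most $\ell/2$ non-blank edges. Thus at least $\ell/2$ of its first $\ell$ edges are blank, and their endpoints are within distance $\ell$ of $x$. Counting also the $1+h(x)$ missing flags of $x$,
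\[\sum_p\frac{v_p}{r_p}\ge\frac{1+h(x)+\ell/2}{1+h(x)+3\ell}\ge\frac16 .\qedhere\]
\end{proof}

\begin{reminder}{Claim~\ref{clm:lip}}
If two valid sets $S,S'$ differ in one token, then $\norm{\phi(S)-\phi(S')}\le32$.
\end{reminder}

\begin{proof}
Primes denote the quantities of $S'$. By symmetry assume $\tau\le\tau'$. Let $M_p=\max\{\tau',r_p\}$ and $M'_p=\max\{\tau',r'_p\}$, so that $|M_p-M'_p|\le2$. Define
\[a_p=\frac{v_p}{\max\{\tau,r_p\}},\qquad b_p=\frac{v_p}{M_p},\qquad a'_p=\frac{v'_p}{M'_p}.\]
Then $\sum_pa_p=\sum_pa'_p=1/6$. First,
\[\sum_pM_p|b_p-a'_p|\le\sum_p|v_p-v'_p|+\sum_pa'_p|M'_p-M_p|\le\frac43 .\]
Next, $a_p\ge b_p$, and the inequality can be strict only when $M_p=\tau'$. Since $M_p\ge\tau'$ for all $p$,
\[\sum_pM_p|a_p-b_p|=\tau'\sum_p(a_p-b_p)=\tau'\sum_p(a'_p-b_p)\le\frac43 .\]
Let $p_0$ minimize $r_p$. By \eqref{eq:r}, $\norm{g(p)-g(p_0)}\le2r_p\le2M_p$. Therefore
\[\norm{\phi(S)-\phi(S')}=6\,\Big\|\sum_p(a_p-a'_p)\big(g(p)-g(p_0)\big)\Big\|\le12\sum_pM_p|a_p-a'_p|\le32 .\qedhere\]
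\end{proof}

\begin{reminder}{Claim~\ref{clm:local}}
An admissible set with fewer than $R$ blank edges is valid.
\end{reminder}

\begin{proof}
Let $S$ be such a set. It has at most one token of each edge, since $\{(e,0),(e,1)\}$ is an obstacle. Consider the components of the graph on $X$ formed by the blank edges. Each has at most $R$ points. For a component $W$, let $S_W$ be the tokens of $S$ on the edges leaving $W$. None of these edges is blank, and $|S_W|\le\Delta R$. Call $W$ \emph{odd} if the number of tokens $(e,1)$ in $S_W$, plus $\mathbf 1[o\in W]$, is odd.

If $c$ is a route to $x$, then the sum of $c_e$ over the edges leaving $W$ equals $\mathbf 1[o\in W]+\mathbf 1[x\in W]$ modulo $2$. So when $W$ is odd, a set containing $S_W$ can be valid only at points of $W$.

The number of odd components is odd, because an edge between components is counted twice and $o$ is counted once. Two distinct odd components $W,W'$ would make $S_W\cup S_{W'}$ an obstacle. Hence there is exactly one odd component $W$. If every point of $W$ had a flag in $S$, then $S_W$ together with one such flag per point would be an obstacle. So some $x\in W$ has no flag in $S$.

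Define $c$ according to $S$ on the non-blank edges, and by $0$ on the blank ones. Call a point \emph{wrong} if the parity of its degree in $c$ differs from that of a route to $x$. By the choice of $x$, every component contains an even number of wrong points. Pair them up within each component, and for each pair add to $c$ a path of blank edges joining it. The result is a route to $x$ that agrees with all edge tokens of $S$. Thus $S$ is valid at $x$.
\end{proof}

\end{document}
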